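# Piecewise quadratically adjustable robust linear optimization with inexact data via a quartic S-lemma: Exact semidefinite program reformulations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized S-lemma; Piecewise quadratic decision rules; Exact conic reformulations; Adjustable robust optimization; Inexact data

## Abstract

Two-stage robust linear programs with fixed recourse, in which the data estimate and the estimation error each range over a ball, have an exact second-order cone reformulation under separable quadratic decision rules. We extend exactness to piecewise quadratic rules, where each coordinate may carry either a kink or a change of curvature at its nominal value. The reformulation is a semidefinite program of polynomial size. It rests on a generalized S-lemma, with a quartic certificate, for separable quadratic functions on the nonnegative part of a ball. Among continuous separable piecewise quadratic rules with this breakpoint, any other extension of the quadratic rules, used in all coordinates, requires semidefinite representations of superpolynomial size. Kinks also rule out a second-order cone representation in dimension at least three. On an explicit family with $q$ uncertain parameters the new rules are optimal, while quadratic rules, and separable piecewise affine rules with the same breakpoints, lose a factor of at least $q^{1/4}/2$.

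## 1. Introduction

In adjustable robust optimization (ARO), some decisions are postponed until information about the uncertain data arrives (Ben-Tal et al., 2004, 2009). This information is often only an estimate (de Ruiter et al., 2017). The postponed decisions are usually restricted to a class of decision rules, and a basic question is how large this class can be while the robust problem keeps an exact, compact conic form.

We study this question for the model of Jeyakumar, Li and Woolnough (2021):

$$
(IP)\qquad \min_{x,\,y(\cdot)}\ c^Tx\quad\text{s.t.}\quad (a_l+A_lz)^Tx+b_l^Ty(\hat z)\le \nu_l+v_l^Tz\quad \forall (z,\hat z)\in\mathcal Z,\ \ l=1,\dots,p.
$$

Here $x\in\mathbb R^n$ is the first-stage decision, and $y:\mathbb R^q\to\mathbb R^s$ depends on an estimate $\hat z$ of the true data $z$. For a nominal value $u$ and radii $\gamma_1,\gamma_2>0$, the uncertainty set is

$$
\mathcal Z=\{(z,\hat z):\ \|\hat z-u\|\le\gamma_1,\ \|z-\hat z\|\le\gamma_2\}. \tag{1}
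$$

Put $\zeta=(\hat z-u)/\gamma_1$ and fix a partition $J_1\cup J_2$ of $\{1,\dots,q\}$. We consider the piecewise quadratic decision rules

$$
y(\hat z)=y_0+P\zeta+Q\zeta^2+R\,\phi(\zeta),\qquad
\phi(\zeta)_j=\begin{cases}|\zeta_j|,& j\in J_1,\\ \zeta_j|\zeta_j|,& j\in J_2,\end{cases} \tag{2}
$$

where $\zeta^2$ is the componentwise square, and $y_0\in\mathbb R^s$ and $P,Q,R\in\mathbb R^{s\times q}$ are unrestricted in sign.

The case $R=0$ is the separable quadratic rule, for which Jeyakumar et al. (2021, Theorem 3.1) gave an exact second-order cone program (SOCP). General quadratic rules over a ball give semidefinite programs (SDPs) through the classical S-lemma (Woolnough et al., 2021), and Dizon et al. (2026) apply them to SOS-convex constraints. The case $Q=0$, $J_2=\emptyset$ is the segregated, or extended, affine rule (Chen et al., 2008; Chen and Zhang, 2009). Richer separable rules have exact reformulations over boxes (Ben-Tal et al., 2009; Jeyakumar et al., 2022). Over other sets they are usually treated by safe approximations (Georghiou et al., 2015). We know of no earlier exact reformulation of (2) over a ball.

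The rule (2) leads to non-convex quadratic functions on the intersection of a ball with the nonnegative orthant. Exact descriptions are known for a ball cut by one half-space (Sturm and Zhang, 2003), or by half-spaces whose boundaries do not meet inside it (Burer and Yang, 2015). In our case all the boundaries meet at the centre. Eltved and Burer (2023) derive valid inequalities for this set. Conditions for exactness with constant multipliers, such as those of Wang and Kılınç-Karzan (2022), cannot cover it (see Example 2.1).

Our contributions are the following.

(i) We prove that every separable quadratic function that is nonnegative on the nonnegative part of a ball has an explicit certificate of degree four. Complementarity constraints are allowed under a sign condition. The certificate lies in a sparse part of the degree-four level of the hierarchy of Lasserre (2001), in every dimension.

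(ii) We deduce an exact polynomial-size SDP for $(IP)$ under (2). We also classify the continuous separable piecewise quadratic rules that contain the quadratic ones, break only at the nominal value, and use the same basis functions in each coordinate. The choices $|t|$ and $t|t|$ are the only proper extensions whose feasible sets always have polynomial-size SDP representations. For $|t|$ and $q\ge3$, the SDP cannot in general be replaced by an SOCP.

(iii) We give instances on which (2) improves by an unbounded factor on segregated affine rules and on all quadratic rules, including non-separable ones.

Section 2 proves the S-lemma. Section 3 gives the reformulation and its limits. Section 4 compares the rules, and Section 5 concludes.

## 2. Generalized S-lemma

Let $E$ be the edge set of a simple graph on $\{1,\dots,m\}$. An index set is *stable* if it contains no edge. Define

$$
\mathcal X=\{w\in\mathbb R^m_+:\ \|w\|\le1,\ \ w_jw_k=0\text{ for all }jk\in E\},
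$$

and consider

$$
f(w)=\alpha+\sum_{j=1}^m\big(h_jw_j^2+2g_jw_j\big). \tag{3}
$$

Let $\mathbf m(w)=(1,w_1,\dots,w_m,w_1^2,\dots,w_m^2)^T$. Let $\mathcal K$ be the cone of functions on $\mathcal X$ of the form

$$
\begin{aligned}
&\mathbf m(w)^TM\,\mathbf m(w)+\sum_{j\ne k,\ jk\notin E}w_k^2\,(1,w_j)S^{jk}(1,w_j)^T\\
&\quad+\sum_k w_k\,(1,w_k)T^k(1,w_k)^T+\Big(\lambda+\sum_k\mu_kw_k^2\Big)(1-\|w\|^2),
\end{aligned} \tag{4}
$$

where $M,S^{jk},T^k$ are positive semidefinite and $\lambda,\mu_k\ge0$. The first sum runs over ordered pairs.

Monomials with non-stable support vanish on $\mathcal X$. The others are linearly independent on $\mathcal X$, because $\mathcal X$ contains an open subset of every stable coordinate subspace. Comparing coefficients therefore expresses "$f\in\mathcal K$" by $O(m^2)$ linear constraints, one semidefinite block of order $2m+1$, and at most $m^2$ blocks of order two.

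The cone $\mathcal K$ is closed. Indeed, every term of (4) is nonnegative on $\mathcal X$. If the sum vanishes on $\mathcal X$, so does each term, and linear independence forces all the multipliers to be zero. A linear map whose kernel meets a closed convex cone only at zero has a closed image on that cone.

We begin with an algebraic identity. Write $w_C=(w_j)_{j\in C}$.

**Lemma 2.1. (A quartic identity)** *Let $C\cup N$ be a partition of $\{1,\dots,m\}$. Let $\rho\ge0$, $\omega\in\mathbb R^C_+$ and $\bar w^0\in\mathbb R^C$. For $k\in N$, let $\bar w^k\in\mathbb R^C$, $t_k>0$, $g_k\ge0$ and $\Lambda_k\in\mathbb R$. Put*

$$
\delta^k=\bar w^0-\bar w^k,\qquad G_{kl}=\rho+\sum_{j\in C}\omega_j\delta^k_j\delta^l_j,\qquad \tau_k=w_k/t_k .
$$

*Suppose that, for all $k\in N$ and $j\in C$,*

1. *$\bar w^k_j=0$ if $jk\in E$, and $\omega_j\delta_j^k=\Lambda_k\bar w_j^k$ otherwise;*
2. *$\|\bar w^k\|^2+t_k^2=1$;*
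3. *$\Lambda_kt_k^2=G_{kk}+g_kt_k$.*

*Then $\mathcal K$ contains the function*

$$
F(w)=\rho+\sum_{j\in C}\omega_j(w_j-\bar w_j^0)^2+\sum_{k\in N}\Big(2g_kt_k\tau_k-(G_{kk}+2g_kt_k)\tau_k^2\Big). \tag{5}
$$

**Proof.** Throughout, $j$ ranges over $C$ and $k,l$ over $N$. Put $\Gamma_{kl}=\Lambda_kt_l^2+\Lambda_lt_k^2-2G_{kl}$. We claim that, on $\mathcal X$,

$$
\begin{aligned}
F={}&\rho\Big(1-\sum_k\tau_k^2\Big)^2+\sum_j\omega_j\Big(w_j-\bar w^0_j+\sum_k\delta_j^k\tau_k^2\Big)^2\\
&+\sum_k\Lambda_k\tau_k^2\Big(\|w_C-\bar w^k\|^2+1-\|w\|^2\Big)\\
&+\sum_kg_kt_k\,\tau_k(\tau_k+2)(\tau_k-1)^2+\sum_{k<l}\Gamma_{kl}\tau_k^2\tau_l^2 .
\end{aligned} \tag{6}
$$

By condition 1, $\tau_k^2\omega_j\delta_j^kw_j=\tau_k^2\Lambda_k\bar w_j^kw_j$ on $\mathcal X$, both sides being zero when $jk\in E$. Condition 1 also gives

$$
\rho+\sum_j\omega_j\delta_j^k\bar w_j^0=G_{kk}+\Lambda_k\|\bar w^k\|^2 .
$$

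Let $L=\rho+\sum_j\omega_j(w_j-\bar w_j^0)^2$. The first line on the right of (6) then equals

$$
L+2\sum_k\tau_k^2\Big(\Lambda_k(\bar w^k)^Tw_C-G_{kk}-\Lambda_k\|\bar w^k\|^2\Big)+\sum_{k,l}G_{kl}\tau_k^2\tau_l^2,
$$

and the second line equals

$$
\sum_k\Lambda_k\tau_k^2\Big(1+\|\bar w^k\|^2-2(\bar w^k)^Tw_C-\sum_lt_l^2\tau_l^2\Big).
$$

By conditions 2 and 3, their sum is

$$
L+\sum_k\Big((g_kt_k-G_{kk})\tau_k^2-g_kt_k\tau_k^4\Big)-\sum_{k<l}\Gamma_{kl}\tau_k^2\tau_l^2 .
$$

Since $\tau(\tau+2)(\tau-1)^2=\tau^4-3\tau^2+2\tau$, adding the third line gives (5).

It remains to check the signs. Condition 3 gives $\Lambda_k\ge G_{kk}/t_k^2\ge0$. As $G\succeq0$,

$$
\Gamma_{kl}\ge G_{kk}\frac{t_l^2}{t_k^2}+G_{ll}\frac{t_k^2}{t_l^2}-2G_{kl}\ge0 .
$$

Finally, $\tau(\tau+2)(\tau-1)^2=(\tau^2-\tau)^2+2\tau(\tau-1)^2$. The terms $\tau_k^2(w_j-\bar w^k_j)^2$ with $jk\in E$ and $\tau_k^2\tau_l^2$ with $kl\in E$ vanish on $\mathcal X$. Every other term of (6) has a form allowed in (4). □

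The next example shows that the usual quadratic certificates are insufficient, even when each sign constraint has an affine multiplier.

**Example 2.1. (Failure of quadratic certificates)** Let $m=3$, $E=\emptyset$ and

$$
f(w)=(w_1-1)^2+\sum_{k=2}^3\Big(\tfrac23w_k-\tfrac{13}{12}w_k^2\Big).
$$

This is (5) with $C=\{1\}$, $\rho=0$, $\omega_1=\bar w^0=1$, $\bar w^k=\frac35$, $t_k=\frac45$, $g_k=\frac13$ and $\Lambda_k=\frac23$. So $f\ge0$ on $\mathcal X$. It vanishes at $(1,0,0)$, $(\frac35,\frac45,0)$ and $(\frac35,0,\frac45)$.

Suppose that $f=\sigma+\lambda(1-\|w\|^2)+\sum_kw_k\ell_k$, where $\sigma$ is a globally nonnegative quadratic, $\lambda\ge0$, and each $\ell_k$ is affine and nonnegative on $\mathcal X$. Every term vanishes at the three zeros, whose affine hull is the zero set of $\pi(w)=w_1-1+(w_2+w_3)/2$. Thus $\sigma=\sigma_0\pi^2$ with $\sigma_0\ge0$. Also $\ell_1=0$, because $\pi$ changes sign on $\mathcal X$.

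The optimality conditions for $\ell_2$ at $(\frac35,\frac45,0)$ show that its coefficient of $w_3$ is nonnegative. The same holds for the coefficient of $w_2$ in $\ell_3$. Comparing coefficients of $w_2w_3$ gives $\sigma_0=0$. Setting $w_2=w_3=0$ now gives $(w_1-1)^2=\lambda(1-w_1^2)$, which is impossible.

**Theorem 2.1. (Generalized S-lemma with sign constraints)** *Let $f$ be given by (3), and suppose that $\{j:g_j<0\}$ is stable. This is automatic when $E=\emptyset$. Then the following statements are equivalent.*

(a) *$f(w)\ge0$ for all $w\in\mathcal X$.*

(b) *$f\in\mathcal K$.*

**Proof.** Clearly (b) implies (a). Assume (a). Since $\mathcal K$ is closed, we may add a small constant and suppose that $f>0$ on $\mathcal X$.

Let $C=\{j:g_j<0\}$ and let $N$ be its complement. For a stable set $I$, let $\mathcal X_I$ consist of the points of $\mathcal X$ supported in $I$. This is the nonnegative part of the unit ball of $\mathbb R^I$. It satisfies Slater's condition, so the Karush–Kuhn–Tucker (KKT) conditions hold at every minimizer of a smooth function over it.

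*Step 1: the coordinates in $C$.* Let $w^0$ minimize $f$ on $\mathcal X_C$, and put $\rho=f(w^0)>0$ and $\bar w^0=w^0_C$. There is $\lambda_0\ge0$ such that $\lambda_0(1-\|w^0\|^2)=0$ and

$$
(h_j+\lambda_0)w_j^0+g_j\ge0\qquad(j\in C),
$$

with equality when $w_j^0>0$. Since $g_j<0$, we have $w_j^0>0$. Hence equality holds and $\omega_j:=h_j+\lambda_0>0$. Consequently,

$$
f(w)+\lambda_0(\|w\|^2-1)=\rho+\sum_{j\in C}\omega_j(w_j-\bar w_j^0)^2+\sum_{k\in N}\big((h_k+\lambda_0)w_k^2+2g_kw_k\big). \tag{7}
$$

*Step 2: one further coordinate at a time.* For $k\in N$, the set $I_k=\{k\}\cup\{j\in C:jk\notin E\}$ is stable. Put

$$
\varepsilon_k=\min\{f(w)/w_k^2:\ w\in\mathcal X_{I_k},\ w_k>0\}.
$$

Since $f$ has a positive minimum on $\mathcal X$, this minimum is positive and is attained at some point $w^k$. Put $t_k=w_k^k>0$, $\bar w^k=w^k_C$ and $\tilde h_k=h_k-\varepsilon_k$.

The function $\tilde f=f-\sum_{k\in N}\varepsilon_kw_k^2$ is nonnegative on each $\mathcal X_{I_k}$ and vanishes at $w^k$. As in Step 1, the KKT conditions give $\lambda_k\ge0$ such that $\lambda_k(1-\|w^k\|^2)=0$ and

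$$
(h_j+\lambda_k)\bar w_j^k+g_j=0\quad(j\in I_k\cap C),\qquad(\tilde h_k+\lambda_k)t_k+g_k=0. \tag{8}
$$

*Step 3: the hypotheses of Lemma 2.1.* Put $\Lambda_k=\lambda_k-\lambda_0$. Condition 1 follows from the support of $w^k$, the first equations of (8), and $g_j=-\omega_j\bar w_j^0$.

Equation (7) also holds with $\tilde f,\tilde h_k$ in place of $f,h_k$. Evaluating it at $w^k$ and using the last equation of (8) gives

$$
\Lambda_kt_k^2=G_{kk}+g_kt_k+\lambda_0(1-\|w^k\|^2)\ \ge\ \rho\ >\ 0 .
$$

Thus $\lambda_k>\lambda_0\ge0$, and so $\|w^k\|=1$. This proves conditions 2 and 3. Moreover,

$$
(\tilde h_k+\lambda_0)t_k^2=-g_kt_k-\Lambda_kt_k^2=-(G_{kk}+2g_kt_k).
$$

Comparing (7) with (5), we obtain

$$
f=F+\lambda_0(1-\|w\|^2)+\sum_{k\in N}\varepsilon_kw_k^2\ \in\ \mathcal K.\qquad\square
$$

A non-separable block of sign-free variables $\eta$ can be included. Let $\mathcal X'=\{(\eta,w):w\in\mathcal X,\ \|\eta\|^2+\|w\|^2\le1\}$. Define $\mathcal K'$ by three changes in (4): append $\eta$ to $\mathbf m(w)$, replace $1-\|w\|^2$ by $1-\|\eta\|^2-\|w\|^2$, and add terms $w_k^2(1,\eta^T)U^k(1,\eta^T)^T$ with $U^k\succeq0$.

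**Corollary 2.1. (A non-separable block)** *Let $f$ satisfy the hypothesis of Theorem 2.1. For any symmetric matrix $H$ and vector $d$, the function $\eta^TH\eta+2d^T\eta+f(w)$ is nonnegative on $\mathcal X'$ if and only if it belongs to $\mathcal K'$.*

**Proof.** Only necessity needs proof. The cone $\mathcal K'$ is closed, by the argument used for $\mathcal K$, and is invariant under orthogonal changes of $\eta$. So we may assume that $H$ is diagonal and $d\le0$. After adding $\varepsilon(1+\sum_i(1-\eta_i))$, we may assume that $d<0$ and that the function is positive.

Apply the preceding proof where $\eta\ge0$, treating the $\eta_i$ as isolated vertices. They belong to $C$, so they occur in (6) only in terms allowed in $\mathcal K'$. The resulting identity holds coefficientwise, up to monomials with non-stable support. It is therefore valid for all signs of $\eta$. □

**Remark 2.1.** Treating the indices of $N$ one at a time follows a familiar idea from separable optimization over a simplex, where at most one concave term need be active (see Bomze and Locatelli, 2012). That idea alone gives a description that depends on the sign pattern of $g$. In ARO this pattern depends on the decision variables. The role of (6) is to place all the patterns in one cone of polynomial size.

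## 3. Exact SDP reformulations for AROs with inexact data

Denote by $(IP\text{-}PQDR)$ the problem $(IP)$ under the rule (2). For each $l$, define the following affine functions of its variables $(x,y_0,P,Q,R)$:

$$
\kappa_l=v_l-A_l^Tx,\qquad \pi_l=\gamma_1\kappa_l-P^Tb_l,\qquad \xi_l=-Q^Tb_l,\qquad r_l=-R^Tb_l .
$$

Introduce one variable $w_j$ for each $j\in J_1$, and two variables $w_j,w_{j'}$ for each $j\in J_2$. Let $E=\{jj':j\in J_2\}$, so that $m=q+|J_2|\le2q$. With new scalar variables $\alpha_l$ and $\beta_{lj}$, put

$$
\begin{aligned}
f_l(w)=\alpha_l&+\sum_{j\in J_1}\big(\xi_{lj}w_j^2+\beta_{lj}w_j\big)\\
&+\sum_{j\in J_2}\big((\xi_{lj}+r_{lj})w_j^2+(\xi_{lj}-r_{lj})w_{j'}^2+\pi_{lj}(w_j-w_{j'})\big).
\end{aligned}
$$

Consider the semidefinite program

$$
\begin{aligned}
(SDP_{IP})\qquad\min\ \ &c^Tx\\
\text{s.t.}\ \ &\alpha_l+\gamma_2\|\kappa_l\|\le\nu_l-a_l^Tx+\kappa_l^Tu-b_l^Ty_0,\\
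&\beta_{lj}+|\pi_{lj}|\le r_{lj}\quad(j\in J_1),\\
&f_l\in\mathcal K,\qquad l=1,\dots,p .
\end{aligned}
$$

For each $l$ it has one block of order at most $4q+1$, at most $4q^2$ blocks of order two, one norm constraint, and $O(q^2)$ linear constraints.

**Theorem 3.1.** *For arbitrary data and any partition $J_1\cup J_2$, the feasible set of $(IP\text{-}PQDR)$ is the projection of the feasible set of $(SDP_{IP})$ onto $(x,y_0,P,Q,R)$. In particular:*

(a) *The two problems have the same optimal value.*

(b) *A point $(x,y_0,P,Q,R)$ solves $(IP\text{-}PQDR)$ if and only if it extends to a solution of $(SDP_{IP})$.*

**Proof.** Write $z=u+\gamma_1\zeta+e$. By (1), $\zeta$ and $e$ range independently over the balls of radii $1$ and $\gamma_2$. Minimizing the slack of the $l$th constraint over $e$ shows that this constraint is equivalent to

$$
\bar\alpha_l+\sum_{j=1}^q\big(\pi_{lj}\zeta_j+\xi_{lj}\zeta_j^2+r_{lj}\phi(\zeta)_j\big)\ge0\qquad\text{for all }\|\zeta\|\le1, \tag{9}
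$$

where $\bar\alpha_l=\nu_l-a_l^Tx+\kappa_l^Tu-b_l^Ty_0-\gamma_2\|\kappa_l\|$.

Put $w_j=|\zeta_j|$ for $j\in J_1$. For $j\in J_2$, let $w_j$ and $w_{j'}$ be the positive and negative parts of $\zeta_j$. This maps the unit ball onto $\mathcal X$.

Now minimize over the signs of $\zeta_j$, $j\in J_1$. We find that (9) holds exactly when $f_l\ge0$ on $\mathcal X$ for $\alpha_l=\bar\alpha_l$ and $\beta_{lj}=r_{lj}-|\pi_{lj}|$. On $\mathcal X$, the function $f_l$ is nondecreasing in $\alpha_l$ and $\beta_{lj}$. These equalities may therefore be replaced by the inequalities in $(SDP_{IP})$.

The linear coefficients of $f_l$ at the ends of an edge $jj'$ sum to zero, so they are never both negative. By Theorem 2.1, $f_l\ge0$ on $\mathcal X$ if and only if $f_l\in\mathcal K$. This proves the statement about feasible sets. The objectives agree, so (a) and (b) follow. □

**Remark 3.1.** Setting $R=0$ gives the feasible set in Theorem 3.1 of Jeyakumar et al. (2021). By Corollary 2.1, one may also set aside any group of coordinates, omit their $\phi$-terms, and let the rule contain arbitrary quadratic forms in that group. The same proof, with $\mathcal K'$ in place of $\mathcal K$, gives an exact SDP of polynomial size. Taking the whole index set as the group gives the general quadratic rule.

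We next determine the limits of Theorem 3.1. The continuous functions that vanish at $0$ and are quadratic on each half-line are spanned by $t,t^2,|t|,t|t|$. Let $\mathcal F$ be a linear space with

$$
\operatorname{span}\{t,t^2\}\subseteq\mathcal F\subseteq\operatorname{span}\{t,t^2,|t|,t|t|\}. \tag{10}
$$

Put $\mathcal F_1=\operatorname{span}\{t,t^2,|t|\}$ and $\mathcal F_2=\operatorname{span}\{t,t^2,t|t|\}$. Let $\mathcal P_q(\mathcal F)$ be the cone of functions $\alpha+\sum_{j=1}^q\psi_j(\zeta_j)$, with $\psi_j\in\mathcal F$, that are nonnegative on the unit ball. This is the set of feasible rules for the single constraint $y(\hat z)\ge0$.

An *SDP representation* expresses a set as a projection of the solution set of linear equations and linear matrix inequalities. Its *size* is the sum of the matrix orders. An SOCP representation exists exactly when all orders can be taken to be at most two.

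We use the following theorem of Lee, Raghavendra and Steurer (2015): every SDP representation of $\mathrm{CORR}_k=\operatorname{conv}\{\sigma\sigma^T:\sigma\in\{0,1\}^k\}$ has size $2^{\Omega(k^{2/13})}$.

**Theorem 3.2.** *Let $\mathcal F$ satisfy (10).*

(a) *If $\mathcal F\subseteq\mathcal F_1$ or $\mathcal F\subseteq\mathcal F_2$, then $\mathcal P_q(\mathcal F)$ has an SDP representation of size $O(q^2)$.*

(b) *Otherwise, every SDP representation of $\mathcal P_q(\mathcal F)$ has size $2^{\Omega(q^{1/13})}$.*

(c) *For $q\ge3$, the cone $\mathcal P_q(\mathcal F_1)$ has no SOCP representation of any size.*

**Proof.** Part (a) follows from Theorem 3.1.

For the other parts we use the standard duality behind cone factorizations (Gouveia et al., 2013). Suppose that $\mathcal P=\mathcal P_q(\mathcal F)$ is represented by inequalities $M_i(F,\theta)\succeq0$, where $\theta$ is auxiliary. Restrict the variables to the affine hull $\mathcal A$ of the solution set, and compress each $M_i$ to its range at a relative interior point. The system becomes strictly feasible, and no order increases. Add the constant block $M_0=1$.

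By conic duality, a linear functional $\ell$ is nonnegative on $\mathcal P$ if and only if there are $Y_i\succeq0$ with

$$
\ell(F)=\sum_i\langle Y_i,M_i(F,\theta)\rangle\qquad\text{for all }(F,\theta)\in\mathcal A. \tag{11}
$$

Substituting the strictly feasible point shows that the $Y_i$ are uniformly bounded when $\ell$ ranges over evaluations at points of the ball.

[(b)] The space $\mathcal F$ contains $|t|+\beta t|t|$ for some $\beta\ne0$. After reflecting $t$, assume that $\beta>0$. For $a>0$, put $a'=a/(1+2\beta a)$ and

$$
\chi_a(t)=\begin{cases}(1-t/a)^2,&t\ge0,\\(1+t/a')^2,&t\le0.\end{cases}
$$

Modulo quadratic polynomials, $\chi_a$ equals $-(1/a+1/a')(|t|+\beta t|t|)$. Hence $\chi_a-1\in\mathcal F$.

We encode $\mathrm{CORR}_k$ by a subset-sum equation, an idea used by Pokutta and Van Vyve (2013) and Avis and Tiwary (2015). Let $k=\lfloor\sqrt{q-1}\rfloor\ge2$. In $k^2$ binary variables, consider

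$$
\sigma_i+\sigma_j+2\sigma_{ij}+\sigma'_{ij}=3\qquad(1\le i<j\le k).
$$

Every choice of $\sigma_1,\dots,\sigma_k$ extends uniquely to a solution, and $\sigma_{ij}=1-\sigma_i\sigma_j$. Each left side lies between $0$ and $5$. Combining the equations in base $6$ gives one equivalent equation, with positive integer weights $c_1,\dots,c_{k^2}$ and right side $K$. The convex hull of its binary solutions maps affinely onto $\mathrm{CORR}_k$.

The function $a^2-(a')^2$ is positive and continuous, and tends to zero as $a\downarrow0$. For small $\varepsilon>0$ we can therefore choose $a_0,a_1,\dots,a_{k^2}>0$ with

$$
a_j^2-(a_j')^2=\varepsilon c_j\quad(j\ge1),\qquad a_0^2+\sum_{j\ge1}(a'_j)^2+\varepsilon K=1.
$$

The function

$$
F_*(\zeta)=1-\|\zeta\|^2+\sum_{j\le k^2}\chi_{a_j}(\zeta_j)+(\zeta_{k^2+1}-a_0)^2+\sum_{j>k^2+1}\zeta_j^2
$$

belongs to $\mathcal P$. Its zeros in the ball have $\|\zeta\|=1$ and $\zeta_j\in\{a_j,-a'_j\}$ for $j\le k^2$, with the remaining coordinates fixed. They correspond affinely to the binary solutions of the subset-sum equation.

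By separation, the functionals that are nonnegative on $\mathcal P$ and satisfy $\ell(1)=1$ form the convex hull of the point evaluations. Imposing $\ell(F_*)=0$ leaves the convex hull of the evaluations at the zeros of $F_*$. By (11), a representation of $\mathcal P$ of size $r$ thus gives one of $\mathrm{CORR}_k$ of size at most $r+1$. The cited bound proves (b).

[(c)] Suppose that all blocks have order at most two. We use their zero patterns, in the spirit of Fawzi (2019). Coordinates after the third are set to zero.

For each unit vector $\zeta\in\mathbb R^3$ with positive entries, fix matrices $Y_i(\zeta)$ representing evaluation at $\zeta$ in (11). Classify these vectors by the support $\{i:Y_i(\zeta)\ne0\}$. The closures of the finitely many classes cover the arc $\{(v,0):v>0,\ \|v\|=1\}$. So the closure of one class, with support $\Sigma$, contains an open subarc $\mathcal C$. By boundedness, evaluation at each point of $\mathcal C$ has a representation (11) supported in $\Sigma$.

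Choose $\bar\zeta=(\bar v,t)$ in this class with $(\bar v/\|\bar v\|,0)\in\mathcal C$. Then infinitely many $(v,0)\in\mathcal C$ satisfy $v>\bar v$ componentwise. For each of them, apply Lemma 2.1 with $m=3$, $E=\emptyset$, $C=\{1,2\}$ and

$$
\rho=0,\quad\bar w^0=v,\quad\bar w^3=\bar v,\quad t_3=t,\quad\Lambda_3=1,\quad
\omega_j=\frac{\bar v_j}{v_j-\bar v_j},\quad g_3=\frac{v^T(v-\bar v)}{t}.
$$

Conditions 1 and 2 are immediate. Condition 3 holds because $G_{33}=\bar v^T(v-\bar v)$ and $t^2=\|v\|^2-\|\bar v\|^2$. Substituting $w_j=|\zeta_j|$ in (5) gives $F_v\in\mathcal P$. This function vanishes at $\bar\zeta$, and its only zero on $\mathcal C$ is $(v,0)$.

Choose a feasible lift $(F_v,\theta_v)$. For $i\in\Sigma$, the positive semidefinite matrix $M_i(F_v,\theta_v)$ is orthogonal to $Y_i(\bar\zeta)\ne0$. As its order is at most two, it is a nonnegative multiple of a matrix independent of $v$. There are $v\ne\tilde v$ for which the same multiples vanish. By (11), $F_v$ and $F_{\tilde v}$ then have the same zeros on $\mathcal C$, a contradiction. □

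## 4. Adjustable robust capacity problems with inexact data

We compare the rules analytically on a family of problems in which a capacity $x$ is fixed first and resources are allocated after the estimate is seen.

### 4.1. Problem set-up

Let $q\ge2$, $u=0$ and $\gamma_1=1$. With adjustable vectors $y,y'\in\mathbb R^q$, minimize $x$ subject to

$$
\begin{aligned}
&|z_j|-\gamma_2\le y_j(\hat z)\le x, &&\sum_jy_j(\hat z)\le\sqrt q\,x,\\
&y'_j(\hat z)\ge\max\{0,\ 2(|z_j|-\gamma_2)-1\}, &&\sum_jy'_j(\hat z)\le x,
\end{aligned} \tag{12}
$$

for all $j$ and all $(z,\hat z)\in\mathcal Z$. Splitting the absolute values and maxima gives an instance of $(IP)$ with $O(q)$ constraints. After the error is eliminated, the lower bounds become $y_j\ge|\zeta_j|$ and $y'_j\ge\max\{0,2|\zeta_j|-1\}$.

### 4.2. Results

**Proposition 4.1.** *For problem (12):*

(a) *The rule (2) with $J_2=\emptyset$ attains the value $1$, which is optimal among all decision rules.*

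(b) *Every feasible quadratic rule, separable or not, has $x\ge q^{1/4}/2$.*

(c) *Every feasible rule that is affine in $(\zeta,|\zeta|)$ has $x\ge\sqrt q/2$.*

**Proof.** (a) Take $y_j=|\zeta_j|$, $y_j'=\zeta_j^2$ and $x=1$. Every feasible rule satisfies $x\ge y_1(e_1)\ge1$, where $e_j$ is the $j$th unit vector.

(b) For $\sigma\in[0,1]$, consider the points with $\zeta_j^2=\sigma$ and $\zeta_i^2=(1-\sigma)/(q-1)$ for $i\ne j$. Let $\varphi(\sigma)$ be the average of $y_j$ over their sign patterns and then over $j$. Linear and mixed terms cancel, so $\varphi$ is affine. Feasibility gives

$$
\varphi(\sigma)\ge\sqrt\sigma,\qquad\varphi(1)\le x,\qquad\varphi(1/q)\le x/\sqrt q .
$$

Therefore

$$
q^{-1/4}\le\varphi(q^{-1/2})=\frac{\varphi(1)+\sqrt q\,\varphi(1/q)}{\sqrt q+1}\le\frac{2x}{\sqrt q+1},
$$

which proves (b).

(c) Such a rule is affine on the nonnegative orthant. With $v=q^{-1/2}(1,\dots,1)^T$,

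$$
y'_j(v)+q^{-1/2}y'_j(0)=y'_j(v-q^{-1/2}e_j)+q^{-1/2}y'_j(e_j)\ge q^{-1/2}.
$$

Summing over $j$ gives $(1+q^{-1/2})x\ge\sqrt q$, which proves (c). □

Part (c) is in the spirit of the lower bounds for affine policies of Bertsimas and Goyal (2012).

## 5. Conclusion and outlook

For the uncertainty set (1), exact polynomial-size conic reformulation extends from separable quadratic rules to rules with a kink or a change of curvature at the nominal value of each coordinate. The gain in optimal value can be an unbounded factor. Within the family (10), no other extension has polynomial-size SDP representations, and for kinks with $q\ge3$ the move from SOCP to SDP is necessary. These lower bounds concern representations of the set of feasible rules. They do not address formulations that preserve only an optimal value.

We have not settled whether the rules with $t|t|$ admit an SOCP representation. Separable cubic rules, breakpoints away from the nominal value, and uncertainty sets that also confine the true data to a ball are natural next cases. The numerical performance of $(SDP_{IP})$ remains to be tested.
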